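# Unit-Free Shrinkage Estimation of a Normal Mean Matrix in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the dimension $p$ exceeds the degrees of freedom $n$, Efron-Morris type estimators of an $m\times p$ normal mean matrix are built on the Moore-Penrose inverse, and their risks depend on the units of the variables. We ask how much is lost by not knowing the best units. Assume that $|m-n|\ge2$. Rescaling the variables until all have the same leverage gives minimax estimators which do not depend on the units. For a diagonal covariance matrix and zero mean, the resulting Efron-Morris estimator loses the fraction $(2+o(1))/n$ of the risk reduction attained with known variances, provided that $\min(n,p-n)/\log p\to\infty$. The constant $2$ is optimal among unit-free generalized inverses whose range is determined by that of the Wishart matrix. For an arbitrary covariance matrix, suppose that $n/p$ is bounded away from $0$ and $1$ and that $m/n$ is bounded away from $0$. Then the loss of efficiency at zero mean is at most a constant multiple of that of the Moore-Penrose estimator in the best units, plus $O(1/n)$. A mean of rank $r$ adds $r/\min(m,n)$ to this bound. Ordinary standardization has no such property.

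*AMS 2020 subject classifications:* Primary 62C20, 62H12; secondary 62J07.

*Key words and phrases:* Efron-Morris estimator, equivariance, factor model, generalized inverse, high dimension, leverage, oracle inequality, Tyler's M-estimator.

## 1 Introduction

High-dimensional data often combine variables recorded on unrelated scales. Classical multivariate procedures are indifferent to this, because they are equivariant under nonsingular linear transformations. The Moore-Penrose inverse, which takes the place of the ordinary inverse when variables outnumber observations, does not have this property. This paper measures what is lost in shrinkage estimation and shows how much of it can be recovered.

Let $X$ and $Y$ be $m\times p$ and $n\times p$ matrices whose rows are independent, with
$$X_i\sim\mathcal N_p(\theta_i,\Sigma),\quad i=1,\dots,m,\qquad Y_j\sim\mathcal N_p(0,\Sigma),\quad j=1,\dots,n.\tag{1.1}$$
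The positive definite matrix $\Sigma$ is unknown, and $S=Y^tY$. We estimate $\Theta=(\theta_1,\dots,\theta_m)^t$ under the loss
$$L(\delta,\Theta|\Sigma)=\operatorname{tr}(\delta-\Theta)\Sigma^{-1}(\delta-\Theta)^t,\tag{1.2}$$
and write $\mathcal R(\delta,\Theta|\Sigma)$ for the risk. The estimator $X$ is minimax with risk $mp$. **Throughout, $p>n$ and $|m-n|\ge2$.** Put
$$\ell=m\wedge n,\qquad \alpha=p-n+2\ell+1,\qquad \beta=|m-n|-1.$$

For a nonsingular $S$, Konno (1991, 1992) improved on $X$ by estimators of the type of Efron and Morris (1972). Chételat and Wells (2012) treated a singular $S$ with $m=1$. Tsukuma and Kubokawa (2014), referred to below as TK, treated every $m$; see also Foroushani and Nkurunziza (2023). Among the estimators of TK is
$$\delta^{EM}=X-\frac\beta\alpha(XS^-X^t)^+XS^-S,\tag{1.3}$$
with $S^-$ equal to the Moore-Penrose inverse $S^+$. At $(\Theta,\Sigma)=(0,I_p)$ it reduces the risk by $G_0=\beta\ell(p-n+\ell)/\alpha$. For any choice of $S^-$, we define the *efficiency* of (1.3) as
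$$\mathrm{Eff}(\Theta,\Sigma)=\{mp-\mathcal R(\delta^{EM},\Theta|\Sigma)\}/G_0.\tag{1.4}$$

Both Chételat and Wells and TK remark that their estimators are not invariant. Table 1 of TK shows the effect. For $(m,p,n)=(10,20,5)$ and $\Theta=0$, the risk reduction of (1.3) is $15.3$ when $\Sigma=I_p$ and $10.6$ when $\Sigma=\mathrm{diag}(1,2^{-1},\dots,p^{-1})$. These two models differ only in their units. It is therefore natural to ask whether a single minimax estimator can do as well as (1.3) does in the best units, and at what cost.

We answer this with a *balanced* inverse $S^\flat$, which uses the units that make all variables have the same leverage. An elementary conditioning argument shows that the estimators of TK remain minimax with $S^\flat$. The two main results concern efficiency.

1. Let $\Sigma$ be diagonal and $\min(n,p-n)/\log p\to\infty$. Then $S^\flat$ has efficiency $1-(2+o(1))/n$ at $\Theta=0$, uniformly in $m$ and in the variances. No unit-free inverse whose range is a function of the range of $S$ has a smaller constant than $2$ (Theorem 4.1).
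2. Let $n/p$ be bounded away from $0$ and $1$, and $m/n$ away from $0$. Then, for *every* $\Sigma$, the loss of efficiency of $S^\flat$ at $\Theta=0$ is at most a constant times the sum of $1/n$ and the loss of efficiency of $S^+$ in the best units (Theorem 5.1).

The second result covers factor models with arbitrary loadings and specific variances. Dividing by the sample standard deviations fails already with one factor (Example 5.2).

The scaling itself is classical. It is the M-estimator of Tyler (1987) with variables and observations interchanged, and it is the radial isotropic position of Barthe (1998) and Forster (2002). Its accuracy for independent vectors has been studied by Zhang, Cheng and Singer (2016), Franks and Moitra (2020), Romanov, Kur and Nadler (2022), and Lau and Ramachandran (2025). Here the vectors are the columns of $Y$, which may be arbitrarily dependent. Srivastava and Du (2008) used the sample variances to obtain a unit-free test of a mean vector, and Uhlmann (2016) constructed different unit-consistent generalized inverses for deterministic matrices. We know of no published risk analysis of the choice of units in (1.3).

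Section 2 introduces the balanced inverse, and Section 3 gives the corresponding estimators and a representation of their risks. Section 4 determines the cost of unknown units for a diagonal $\Sigma$. Section 5 gives the oracle inequality and two examples. The theorems are proved in Section 6.

## 2 A Likelihood Motivation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and set
$$\gamma=n/p,\qquad g=\gamma(1-\gamma),\qquad \nu=n\wedge(p-n).$$
Note that $\nu/2\le pg\le\nu$. Let $\mathcal V\subset\mathbb R^p$ be the range of $S$, and let the columns of $H$ be an orthonormal basis of $\mathcal V$. With probability one, every $n\times n$ submatrix $H_A$, formed from a set $A$ of rows, is nonsingular. Only such $\mathcal V$ are considered.

Let $\mathcal V'$ be an $n$-dimensional subspace with $\mathcal V'\cap\mathcal V^\perp=\{0\}$, and let $K$ be a basis matrix of $\mathcal V'$. The symmetric reflexive generalized inverse of $S$ with range $\mathcal V'$ is
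$$S^-=K(K^tSK)^{-1}K^t.\tag{2.1}$$
We call $S^-$ *range-determined* if $\mathcal V'$ is a measurable function of $\mathcal V$. We call it *unit-free* if $(DSD)^-=D^{-1}S^-D^{-1}$ for every positive diagonal matrix $D$. For a range-determined inverse, this means that replacing $\mathcal V$ by $D\mathcal V$ replaces $\mathcal V'$ by $D^{-1}\mathcal V'$. The Moore-Penrose inverse has $\mathcal V'=\mathcal V$, so it is range-determined but not unit-free.

Applying the Moore-Penrose inverse after multiplying the $j$-th variable by $w_j^{1/2}$ amounts to taking $\mathcal V'=W\mathcal V$, where $W=\mathrm{diag}(w_1,\dots,w_p)$. Write $W=e^U$ with $U=\mathrm{diag}(u)$. We choose $u$ by fitting the working model $\Sigma^{-1}=e^U$ to $\mathcal V$ alone. The density of $\mathcal V$ with respect to the uniform distribution is $|\Sigma|^{-n/2}|H^t\Sigma^{-1}H|^{-p/2}$ (Chikuse, 1990). Under $\sum_ju_j=0$, the maximum likelihood estimate therefore minimizes
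$$\kappa(u)=\log|H^te^UH|=\log\sum_{|A|=n}|H_A|^2\exp\Big(\sum_{j\in A}u_j\Big),\tag{2.2}$$
where the second equality is the Cauchy-Binet formula.

The gradient $h(u)$ of $\kappa$ is the diagonal of the orthogonal projector onto $e^{U/2}\mathcal V$. Its entries are the *leverages* of the rescaled variables, and they sum to $n$. The following fact is known (see Zhang, Cheng and Singer, 2016, Lemma 2.1), and we include the short proof.

**Proposition 2.1** *There is a vector $u$, unique up to an additive constant, such that $h_j(u)=\gamma$ for all $j$. With $W=e^U$, the balanced inverse*
$$S^\flat=W^{1/2}(W^{1/2}SW^{1/2})^+W^{1/2}$$
*is range-determined and unit-free. It is also equivariant under permutations and sign changes of the variables.*

**Proof.** On the hyperplane $\sum_ju_j=0$, the function (2.2) is strictly convex, since the differences of the indicator vectors of the sets $A$ span the hyperplane. There is also a constant $c_{n,p}>0$ such that, on the hyperplane,
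$$\kappa(u)\ge c_{n,p}\|u\|+\min_A\log|H_A|^2.\tag{2.3}$$
Hence $\kappa$ has exactly one critical point there, and this is the point where $h(u)$ is constant. By uniqueness, the weights for $D\mathcal V$ are proportional to $D^{-2}W$, so that $W\mathcal V$ is replaced by $D^{-1}W\mathcal V$. Signed permutations are handled in the same way. □

If $y_j$ is the $j$-th column of $Y$ and $M=YWY^t$, the balancing equations read
$$w_j=\frac{\gamma}{y_j^tM^{-1}y_j},\qquad M=\gamma\sum_{j=1}^p\frac{y_jy_j^t}{y_j^tM^{-1}y_j}.$$
This is Tyler's equation, so his fixed-point iteration computes $W$. For a nonsingular $S$, the formula for $S^\flat$ gives $S^{-1}$ whatever $W$ is.

## 3 A Class of Unit-Free Shrinkage Estimators

Let $XS^-X^t=RFR^t$, where $F$ is the diagonal matrix of the $\ell$ positive eigenvalues and $R^tR=I_\ell$. For a diagonal matrix $\Phi(F)=\mathrm{diag}(\phi_1,\dots,\phi_\ell)$, define
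$$\delta_\Phi=X-R\Phi(F)R^tXS^-S.\tag{3.1}$$
With $S^-=S^+$, this is the class of TK. If $S^-$ is unit-free, then $\delta_\Phi(XD,DSD)=\delta_\Phi(X,S)D$, and the risk is the same at $(\Theta,\Sigma)$ and at $(\Theta D,D\Sigma D)$.

Put $\tilde X=X\Sigma^{-1/2}$, $\tilde\Theta=\Theta\Sigma^{-1/2}$ and $\tilde S=\Sigma^{-1/2}S\Sigma^{-1/2}$, and let
$$\mathcal V_0=\Sigma^{-1/2}\mathcal V,\qquad\mathcal V_0'=\Sigma^{1/2}\mathcal V'.$$
The subspace $\mathcal V_0$ is uniformly distributed. Choose an orthonormal basis $H_0$ of it as a measurable function of $\mathcal V_0$, and put $P_0=H_0H_0^t$ and $Q_0=I_p-P_0$. Let $J$ be the basis matrix of $\mathcal V_0'$ with $H_0^tJ=I_n$, and define
$$X_*=\tilde XJ,\qquad S_*=H_0^t\tilde SH_0,\qquad\Xi=\tilde\Theta H_0+\tilde XQ_0J.$$

The model (1.1) with dimension $n$, degrees of freedom $p$ and covariance matrix $I_n$ will be called the *interchanged model*. Its Wishart matrix is nonsingular. Let $\mathcal R_*(\Xi)$ be the risk of (3.1) in that model when the mean is $\Xi$. The next proposition uses a conditioning similar to that in the proof of Lemma 6.8 of TK.

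**Proposition 3.1** *Let $S^-$ be range-determined. Then $S_*\sim\mathcal W_n(p,I_n)$ is independent of $(\mathcal V,X)$, and*
$$\mathcal R(\delta_\Phi,\Theta|\Sigma)=m(p-n)+E[\mathcal R_*(\Xi)].\tag{3.2}$$

**Proof.** Write $Y\Sigma^{-1/2}=T^{1/2}O^t$, where $T\sim\mathcal W_n(p,I_n)$ is independent of the $p\times n$ matrix $O$ with orthonormal columns. Then $S_*=(O^tH_0)^tT(O^tH_0)$, and $O^tH_0$ is an orthogonal matrix depending only on $O$. This proves the first assertion.

Taking $K=\Sigma^{-1/2}J$ in (2.1) gives
$$XS^-X^t=X_*S_*^{-1}X_*^t,\qquad XS^-S\Sigma^{-1/2}=X_*H_0^t.$$
Since $J=H_0+Q_0J$, we have $X_*-\Xi=(\tilde X-\tilde\Theta)H_0$. The loss is consequently
$$\|(\tilde X-\tilde\Theta)Q_0\|^2+\|X_*-R\Phi R^tX_*-\Xi\|^2.$$
The first term has mean $m(p-n)$. Given $(\mathcal V,\tilde XQ_0)$, the matrices $J$ and $\Xi$ are fixed, and $(X_*,S_*)$ follows the interchanged model with mean $\Xi$. □

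Thus every risk inequality which holds for all means in the interchanged model carries over to $S^\flat$. The constants in Section 4 of TK are symmetric in $n$ and $p$. Hence their Efron-Morris and Stein type estimators, and the modifications of both, remain minimax when $S^+$ is replaced by $S^\flat$. Likewise, the positive-part rule $\phi_i\mapsto\phi_i\wedge1$ does not increase the risk (Tsukuma, 2010; TK, Theorem 5.1).

In the interchanged model, the risk reduction of $\delta^{EM}$ is $(\beta^2/\alpha)E[\operatorname{tr}F^{-1}]$ (TK, Example 4.2). Moreover,
$$E[\operatorname{tr}F^{-1}\,|\,X_*]=(p-n+\ell)\|X_*^+\|^2.$$
For $m>n$ this follows from $\operatorname{tr}F^{-1}=\operatorname{tr}S_*(X_*^tX_*)^{-1}$. For $m<n$ it follows because, given $X_*$, the matrix $(X_*S_*^{-1}X_*^t)^{-1}$ has the distribution $\mathcal W_m(p-n+m,(X_*X_*^t)^{-1})$ (Muirhead, 1982, Theorem 3.2.11). Therefore, for a range-determined inverse,
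$$\mathrm{Eff}(\Theta,\Sigma)=\frac\beta\ell\,E\|X_*^+\|^2.\tag{3.3}$$
We write $\mathrm{Eff}^+$ and $\mathrm{Eff}^\flat$ for the efficiencies of $S^+$ and $S^\flat$. For $S^+$ at $(0,I_p)$, the matrix $X_*$ is standard normal and (3.3) equals one, which confirms the value of $G_0$.

## 4 The Cost of Unknown Units

If $\Sigma$ is diagonal and the variances are known, we can rescale to $\Sigma=I_p$ and obtain efficiency one at $\Theta=0$. The first theorem gives the cost of not knowing them. Put
$$\eta=\sqrt{(\log p)/\nu}.$$

**Theorem 4.1** *There are absolute constants $\eta_0,C>0$ such that the following hold whenever $\eta\le\eta_0$ and $\Sigma$ is diagonal.*

(i) *The balanced inverse satisfies*
$$\mathrm{Eff}^\flat(0,\Sigma)\ge1-\frac{2+C\eta}{n}.$$

(ii) *Every unit-free range-determined inverse satisfies*
$$\mathrm{Eff}(0,\Sigma)\le1-\frac{2-C\eta}{n}.$$

In particular, $n\{1-\mathrm{Eff}^\flat(0,\Sigma)\}\to2$ as $\eta\to0$. The limit does not depend on $m$ or on $n/p$, and $n/p$ may tend to $0$ or to $1$.

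For scalar shrinkage, a comparison with known variances holds at every mean. Consider the James-Stein type member of (3.1),
$$\delta^{JS}=X-\frac{mn-2}{p-n+3}\,\frac{XS^-S}{\operatorname{tr}XS^-X^t}.$$
Let $G^+$ and $G^\flat$ denote its risk reductions over $X$ when $S^-=S^+$ and $S^-=S^\flat$, respectively.

**Theorem 4.2** *There are absolute constants $\eta_0,C>0$ such that, if $\eta\le\eta_0$ and $\Sigma$ is diagonal, then for all $\Theta$,*
$$G^\flat(\Theta,\Sigma)\ge(1-C/\nu)\,G^+(\Theta\Sigma^{-1/2},I_p).$$

## 5 An Oracle Inequality and Some Examples

We now let $\Sigma$ be arbitrary. For a positive definite matrix $B$ with eigenvalues $\lambda_1,\dots,\lambda_p$, define
$$q(B)=\sum_{i=1}^p\min\{1,(\log\lambda_i)^2\},\qquad\Delta(\Sigma)=\inf_Dq(D\Sigma D),$$
where $D$ ranges over the positive diagonal matrices. An eigenvalue contributes at most one to $q$, however large or small it is.

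**Theorem 5.1** *Let $\varepsilon\le n/p\le1-\varepsilon$ for some $\varepsilon>0$. There are constants $c,C>0$, depending only on $\varepsilon$, such that for every $\Sigma$ and every $\Theta$ of rank at most $r$,*

(i) $\displaystyle 1-\mathrm{Eff}^\flat(\Theta,\Sigma)\le\frac{r+C\{1+\Delta(\Sigma)\}}{\ell}$,

(ii) $\displaystyle \inf_D\{1-\mathrm{Eff}^+(0,D\Sigma D)\}\ge\frac{c\,\Delta(\Sigma)}{n}$.

*Consequently, if also $m\ge\varepsilon n$, then*
$$1-\mathrm{Eff}^\flat(\Theta,\Sigma)\le\frac r\ell+C\Big[\frac1n+\inf_D\{1-\mathrm{Eff}^+(0,D\Sigma D)\}\Big].\tag{5.1}$$

The infimum in (5.1) describes an oracle who knows $\Sigma$ and picks the best units for the Moore-Penrose estimator. Under the conditions of (5.1), whenever the oracle's efficiency at zero tends to one, so does that of the balanced estimator. By Theorem 4.1, the term $1/n$ cannot be removed. No bound is placed on the condition number of $\Sigma$ or on the size of $\Theta$.

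**Example 5.1** Suppose that $\Sigma$ differs from a positive diagonal matrix by a symmetric matrix of rank $k$. This includes every $k$-factor model, and every model in which $\Sigma^{-1}$ is such a perturbation of a positive diagonal matrix. In suitable units, all but $k$ eigenvalues equal one, so that $\Delta(\Sigma)\le k$. For $\varepsilon\le n/p\le1-\varepsilon$, Theorem 5.1(i) gives
$$\mathrm{Eff}^\flat(\Theta,\Sigma)\ge1-\frac{\operatorname{rank}\Theta+C(1+k)}{\ell}.$$
The estimator does not use $k$ and does not fit a factor model. □

**Example 5.2** Taking the Moore-Penrose inverse of the sample correlation matrix corresponds to $\mathcal V'=W\mathcal V$ with $W=\mathrm{diag}(S_{11},\dots,S_{pp})^{-1}$. This inverse is unit-free. Consider the one-factor model
$$\Sigma_s=\mathbf 1\mathbf 1^t+\mathrm{diag}(I_{n-1},\,sI_{p-n+1}),\qquad s>0.$$
For this inverse, and also for $S^+$, we claim that
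$$\limsup_{s\to0}\mathrm{Eff}(0,\Sigma_s)\le n/p.\tag{5.2}$$
In contrast, Example 5.1 gives $\mathrm{Eff}^\flat(0,\Sigma_s)\ge1-C/\ell$ for all $s$ when $\varepsilon\le n/p\le1-\varepsilon$.

To prove (5.2), keep $\tilde X$ and $\tilde S$ fixed as $s\to0$. The limit $\Sigma_0$ has rank $n$ and positive diagonal entries. Let $\mathcal U$ be its range. For either inverse, $W$ has a positive definite limit almost surely, so
$$\mathcal V_0'=\Sigma_s^{1/2}W\Sigma_s^{1/2}\mathcal V_0\longrightarrow\mathcal U.$$
The loss therefore converges almost surely to the loss, at $(0,I_p)$, of the estimator that uses the constant subspace $\mathcal V'=\mathcal U$. By Lemma 6.1(i) below, the efficiency of that estimator is at most $E[\operatorname{tr}P_0P_{\mathcal U}]/n=n/p$, where $P_{\mathcal U}$ is the projector onto $\mathcal U$. Fatou's lemma gives (5.2).

For $S^+$, the same argument applies to the diagonal matrices $\mathrm{diag}(I_n,sI_{p-n})$. Hence a change of units alone can reduce its efficiency from one to $n/p$ or less in the limit. □

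Two restrictions should be noted. The lower bound in Theorem 4.1(ii) concerns range-determined inverses, for which (3.2) is available. The oracle inequality (5.1) is not proved here for $n/p\to0$, $n/p\to1$ or $m/n\to0$.

## 6 Proofs

The letters $c$ and $C$ denote positive constants which may change from line to line. They are absolute except in Section 6.5.

### 6.1 Efficiency and principal angles

For subspaces $\mathcal U,\mathcal U'$ of the same dimension, with orthogonal projectors $P,P'$, put
$$\rho(\mathcal U,\mathcal U')=\|P-P'\|/\sqrt2=\|(I_p-P)P'\|.$$
This is a metric, and $\rho^2$ is the sum of the squared sines of the principal angles.

Let $t_1\ge\dots\ge t_n$ be the squared tangents of the principal angles between $\mathcal V_0$ and $\mathcal V_0'$. If $K$ is an orthonormal basis of $\mathcal V_0'$, then $J=K(H_0^tK)^{-1}$. Hence $J^tJ$ has eigenvalues $1+t_i$. Define
$$\sigma=\sum_i\frac{t_i}{1+t_i}=\rho(\mathcal V_0,\mathcal V_0')^2,\qquad\tau=\sum_it_i=\|Q_0J\|^2.$$

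**Lemma 6.1** *For a range-determined inverse,*

(i) $E[n/(n+\tau)]\le\mathrm{Eff}(0,\Sigma)\le1-E[\sigma]/n$,

(ii) $\mathrm{Eff}(\Theta,\Sigma)\ge1-(r+2E[\sigma])/\ell$ *if $\Theta$ has rank at most $r$.*

**Proof.** Let $N$ be an $m\times n$ matrix with independent $\mathcal N_n(0,\Omega)$ rows. We first show that
$$\frac n{\operatorname{tr}\Omega}\le\frac\beta\ell E\|N^+\|^2\le\frac{\operatorname{tr}\Omega^{-1}}n.\tag{6.1}$$
For $m>n$, the middle member equals the right one, and the left inequality is Jensen's. For $m<n$, write $N=T^{1/2}O^t\Omega^{1/2}$. Here $T\sim\mathcal W_m(n,I_m)$, and $O$ is an independent, uniformly distributed $n\times m$ matrix with orthonormal columns. Since $E[T^{-1}]=I_m/\beta$, the middle member is $E[\operatorname{tr}(O^t\Omega O)^{-1}]/m$. The left inequality again follows from Jensen's, and the right one from $(O^t\Omega O)^{-1}\le O^t\Omega^{-1}O$.

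Given $\mathcal V$, the rows of $X_*-\tilde\Theta J$ are independent $\mathcal N_n(0,J^tJ)$. Thus (3.3) and (6.1) prove (i).

For (ii), we use a deletion inequality. Let $B$ be a matrix of full rank. Let $B_1$ consist of some linearly independent rows of $B$, fewer than the rank, and let $B_2$ consist of the other rows. If $K$ is an orthonormal basis of the kernel of $B_1$, then
$$\|B^+\|\ge\|(B_2K)^+\|.\tag{6.2}$$
Indeed, if $B$ has full column rank, then $(B_2K)^t(B_2K)=K^tB^tBK$ is a compression of $B^tB$. If $B$ has full row rank, then $(B_2K)(B_2K)^t$ is a Schur complement in $BB^t$, so its inverse is a principal submatrix of $(BB^t)^{-1}$. By transposition, (6.2) also applies to columns.

We may assume $r<\ell$. Condition on $\mathcal V$, and rotate the rows of $X_*$ so that only the first $r$ can have nonzero means. Delete these rows by (6.2). Given them, the remaining matrix is $(m-r)\times(n-r)$ and has independent centered normal rows. Their covariance matrix is a compression of $J^tJ$, so its eigenvalues are $1+t_i'$ with $0\le t_i'\le t_i$.

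Rotate the columns to make them independent. Let $k$ be the number of $t_i'>1$, and let $\tau'$ be the sum of the other $t_i'$. Then
$$k+\tau'=\sum_i\min(1,t_i')\le2\sigma.$$
If $r+k<\ell$, delete these $k$ columns by (6.2). This leaves a centered normal matrix of size $(m-r-k)\times(n-r-k)$, for which $\beta$ is unchanged. By (6.1), the conditional expectation of $\beta\|X_*^+\|^2$ is at least
$$\frac{\ell-r-k}{1+\tau'/(n-r-k)}\ge\ell-r-k-\tau'\ge\ell-r-2\sigma.$$
If $r+k\ge\ell$, the last bound is trivial. Taking expectations proves (ii). □

**Lemma 6.2** *For every subspace $\mathcal U$ and every positive definite $B$, we have $\rho(\mathcal U,B\mathcal U)\le C\sqrt{q(B)}$.*

**Proof.** Obtain $B_1$ from $B$ by truncating its eigenvalues to $[e^{-1},e]$. Then $B-B_1$ has rank $k\le q(B)$. The subspaces $B\mathcal U$ and $B_1\mathcal U$ share a subspace of codimension at most $k$, so their distance is at most $\sqrt k$.

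If $H$ is an orthonormal basis of $\mathcal U$, then $B_1H(H^tB_1^2H)^{-1/2}$ is one of $B_1\mathcal U$. Therefore
$$\rho(\mathcal U,B_1\mathcal U)\le e\|(I_p-HH^t)(B_1-I_p)H\|\le e\|B_1-I_p\|\le C\sqrt{q(B)}.\qquad\square$$

### 6.2 Lemmas on leverages

Fix an $n$-dimensional subspace with orthonormal basis $H$. Let $P(u)$ be the projector onto its image under $e^{U/2}$, and put $Q(u)=I_p-P(u)$. As before, $h(u)$ is the diagonal of $P(u)$. Differentiation gives $\partial h_i/\partial u_j=\delta_{ij}P_{ii}(u)-P_{ij}(u)^2$. The Hessian of (2.2) is therefore the bilinear form
$$\mathcal L_u(x,y)=\frac12\sum_{i,j}P_{ij}(u)^2(x_i-x_j)(y_i-y_j),\tag{6.3}$$
and $\mathcal L_u(x,x)=\|Q(u)D_xP(u)\|^2$, where $D_x=\mathrm{diag}(x)$. Write $\operatorname{osc}u=\max_ju_j-\min_ju_j$.

**Lemma 6.3** (i) *We have $\mathcal L_u(x,x)\ge e^{-\operatorname{osc}u}\mathcal L_0(x,x)$.*

(ii) *Let $\psi_j=\max\{-1,\min(1,u_j)\}$. Then $\psi^t\{h(u)-h(0)\}\ge e^{-2}\mathcal L_0(\psi,\psi)$.*

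**Proof.** Minimizing over $n\times n$ matrices $B$, we have
$$\mathcal L_u(x,x)=\min_B\|e^{U/2}(D_xH-HB)(H^te^UH)^{-1/2}\|^2.$$
The smallest singular values of the two outer factors are at least $e^{\min_j u_j/2}$ and $e^{-\max_j u_j/2}$. This proves (i).

For (ii), move from $0$ to $\psi$ and then from $\psi$ to $u$ along segments. By (i),
$$\psi^t\{h(\psi)-h(0)\}=\int_0^1\mathcal L_{t\psi}(\psi,\psi)\,dt\ge e^{-2}\mathcal L_0(\psi,\psi).$$
Both $\psi_j$ and $u_j-\psi_j$ are nondecreasing functions of $u_j$. Hence (6.3) gives $\mathcal L_v(\psi,u-\psi)\ge0$ for every $v$, and so $\psi^t\{h(u)-h(\psi)\}\ge0$. □

Now let $P$ be the projector onto a uniformly distributed $n$-dimensional subspace. Put $Q=I_p-P$ and $z_j=P_{jj}-\gamma$. The variable $P_{jj}$ has the distribution $\mathrm{Beta}(n/2,(p-n)/2)$. Given $P_{jj}$, the vector $(P_{ij})_{i\ne j}$ is uniform on the sphere of squared radius $P_{jj}Q_{jj}$. In particular,
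$$E[z_j^2]=\frac{2g}{p+2},\qquad E[P_{12}^2]=\frac{gp}{(p-1)(p+2)}.\tag{6.4}$$

The idea of counting the entries that are not too small, used in the next lemma, appears in Lemmas 3.3 and 3.4 of Zhang, Cheng and Singer (2016). Put $c_0=1/128$ and
$$\mathcal A_j=\{i\ne j:P_{ij}^2\ge c_0g/p\}.$$

**Lemma 6.4** *There are absolute constants $C_1,\eta_0>0$ such that, if $\eta\le\eta_0$, the event*
$$\mathcal G=\{|z_j|\le C_1\eta g\ \text{ and }\ |\mathcal A_j|\ge2p/3\ \text{ for all }j\}$$
*has probability at least $1-p^{-4}$. On $\mathcal G$, every vector $x$ having $0$ as a median satisfies*
$$\mathcal L_0(x,x)\ge(c_0g/24)\|x\|^2.\tag{6.5}$$

**Proof.** Choosing $\eta_0$ small forces $p$ to be large. With independent $A\sim\chi_n^2$ and $A'\sim\chi^2_{p-n}$, we can write $P_{jj}=A/(A+A')$. Then
$$z_j=g\,\frac p{A+A'}\Big(\frac An-\frac{A'}{p-n}\Big).$$
Apply the bound $\Pr(|\chi_k^2/k-1|>x)\le2e^{-kx^2/8}$, valid for $0<x<1$, with $x=7\eta$. This gives the first condition for all $j$, outside an event of probability at most $4p^{-5}$. For small $\eta_0$, that condition implies $P_{jj}Q_{jj}\ge g/4$.

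Represent the direction of $(P_{ij})_{i\ne j}$ as $\zeta/\|\zeta\|$, with $\zeta$ standard normal. Since $\Pr(|\zeta_i|\ge1/4)>0.8$, with probability at least $1-e^{-cp}$ we have $\|\zeta\|^2\le2p$ and $|\zeta_i|\ge1/4$ for at least $2p/3$ indices. A union bound gives the second condition.

On $\mathcal G$, we have $|\mathcal A_i\cap\mathcal A_j|\ge p/3$. Averaging over this intersection yields
$$(x_i-x_j)^2\le\frac6p\Big\{\sum_{l\in\mathcal A_i}(x_i-x_l)^2+\sum_{l\in\mathcal A_j}(x_j-x_l)^2\Big\}.$$
Summing over $i$ and $j$ gives $\|x-\bar x\mathbf 1\|^2\le12\mathcal L_0(x,x)/(c_0g)$. A mean and a median differ by at most one standard deviation, so
$$\|x\|^2\le2\|x-\bar x\mathbf 1\|^2\tag{6.6}$$
when $0$ is a median. This proves (6.5). □

**Lemma 6.5** *Let $\Sigma=I_p$, and let $E_j$ be the diagonal matrix whose only nonzero entry is a one in position $j$. If $E[\xi(\mathcal V)^2]<\infty$, then*
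$$\frac d{dt}E[\xi(e^{tE_j}\mathcal V)]\Big|_{t=0}=p\,E[z_j\xi(\mathcal V)].$$

**Proof.** The expectation on the left is that of $\xi(\mathcal V)$ under $\Sigma=e^{2tE_j}$. The likelihood ratio is $\exp\{-nt+(1-e^{-2t})S_{jj}/2\}$. It is differentiable in $L^2$ at $t=0$, with derivative $S_{jj}-n$. By Proposition 3.1, $E[S|\mathcal V]=pP$, so that $E[S_{jj}-n|\mathcal V]=pz_j$. □

### 6.3 Proof of Theorem 4.1

The inverses in question are unit-free, so we may take $\Sigma=I_p$. Then $\mathcal V=\mathcal V_0$ and $P=P_0$.

**Proof of (i).** Let $u$ be the balancing vector with $\sum_ju_j=0$, and let $w_j=e^{u_j}$.

*Step 1: an exact identity.* Since $\kappa(u)\le\kappa(0)=0$, (2.3) bounds $\|u\|$ by a multiple of $-\min_A\log|H_A|^2$. Each $|H_A|^2$ is a ratio of Wishart determinants, so $u$ is square integrable.

Replacing $\mathcal V$ by $e^{tE_j}\mathcal V$ changes $u_j$ by $-2t(1-1/p)$. Apply Lemma 6.5 with $\xi=u_j$ and sum over $j$ to obtain
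$$E[-u^tz]=2(p-1)/p.\tag{6.7}$$
Since $-z=h(u)-h(0)$, Lemma 6.3(i) gives
$$-u^tz=\int_0^1\mathcal L_{tu}(u,u)\,dt\ge e^{-\operatorname{osc}u}\mathcal L_0(u,u)\ge0.$$
Also $J=WH(H^tWH)^{-1}$ and $|w_i-w_j|\le w_{\max}|u_i-u_j|$. Hence
$$\tau\le w_{\min}^{-2}\mathcal L_0(w,w)\le e^{2\operatorname{osc}u}\mathcal L_0(u,u)\le e^{3\operatorname{osc}u}(-u^tz).\tag{6.8}$$

*Step 2: the oscillation of $u$.* The leverages have the variational form
$$h_j(u)=w_j\max_{0\ne v\in\mathcal V}\frac{v_j^2}{\sum_iw_iv_i^2}.$$
Taking $v$ to be the $j$-th column of $P$ gives $w_jP_{jj}^2\le\gamma\sum_iP_{ij}^2w_i$. Since $\sum_iP_{ij}^2=P_{jj}$, on $\mathcal G$ we have
$$\sum_iP_{ij}^2(1-w_i/w_j)\le-z_jP_{jj}/\gamma\le C\eta g.\tag{6.9}$$
The subspace $W^{-1/2}\mathcal V^\perp$ is the orthogonal complement of $W^{1/2}\mathcal V$, so all its leverages equal $1-\gamma$. Moreover, $Q_{ij}^2=P_{ij}^2$ for $i\ne j$. The same argument applied to $\mathcal V^\perp$ therefore gives
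$$\sum_iP_{ij}^2(1-w_j/w_i)\le C\eta g.\tag{6.10}$$

Use (6.9) at an index $j$ where $w$ is largest, and (6.10) at an index $j'$ where it is smallest. All summands are then nonnegative. For every $i$,
$$(1-w_i/w_{\max})+(1-w_{\min}/w_i)\ge1-w_{\min}/w_{\max}.$$
Add the two inequalities and retain only the indices in $\mathcal A_j\cap\mathcal A_{j'}$. This yields $(c_0g/3)(1-e^{-\operatorname{osc}u})\le C\eta g$. For small $\eta_0$, it follows that $\operatorname{osc}u\le C\eta$ on $\mathcal G$.

Together with (6.7), (6.8) and the nonnegativity of $-u^tz$, this proves
$$E[\tau1_{\mathcal G}]\le2+C\eta.\tag{6.11}$$
By Lemma 6.1(i), $\mathrm{Eff}^\flat\ge\Pr(\mathcal G)-E[\tau1_{\mathcal G}]/n$, and (i) follows. □

**Proof of (ii).** By Lemma 6.1(i), it is enough to show that $E[\sigma]\ge2-C\eta$. We may assume $E[\sigma]\le2$. Let $P'$ be the projector onto $\mathcal V'$, and put $Q'=I_p-P'$, $z_j'=P'_{jj}-\gamma$ and $Z=\mathrm{diag}(z)$.

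*Step 1: a consequence of equivariance.* When $\mathcal V$ moves to $e^{tE_j}\mathcal V$, the subspace $\mathcal V'$ moves to $e^{-tE_j}\mathcal V'$. Thus $\xi=P_{jj}-P'_{jj}$ has the bounded derivative $2P_{jj}Q_{jj}+2P'_{jj}Q'_{jj}$ in $t$, although the rule is only assumed measurable. Note that $\sum_jP_{jj}Q_{jj}=pg-\|z\|^2$, and similarly for $P'$. Lemma 6.5 gives
$$E[\operatorname{tr}Z(P-P')]=4g-\frac2pE[\|z\|^2+\|z'\|^2].$$
Now $\|z'\|^2\le2\|z\|^2+4\sigma$, and $E\|z\|^2\le2g$ by (6.4). Since $pg\ge\nu/2$, we obtain
$$E[\operatorname{tr}Z(P-P')]\ge4g(1-C/\nu).\tag{6.12}$$

*Step 2: an upper bound for the same quantity.* Write
$$P-P'=PQ'P-QP'Q-QP'P-PP'Q.$$
The matrices $PQ'P$ and $QP'Q$ are nonnegative definite with trace $\sigma$, and $\|QP'P\|^2\le\sigma$. Hence
$$\operatorname{tr}Z(P-P')\le2\|QZP\|\sqrt\sigma+2\sigma\max_j|z_j|.$$
By Lemma 6.4 and $\sigma\le n$, the last term has mean at most $C\eta g+2np^{-4}\le C\eta g$. Therefore
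$$E[\operatorname{tr}Z(P-P')]\le2\{E\|QZP\|^2\}^{1/2}\{E[\sigma]\}^{1/2}+C\eta g.\tag{6.13}$$

*Step 3: evaluation of $E\|QZP\|^2$.* By exchangeability,
$$E\|QZP\|^2=p\,E[z_1^2P_{11}Q_{11}]-p(p-1)E[z_1z_2P_{12}^2].$$
Since $P_{11}Q_{11}\le g+|z_1|$, (6.4) and Lemma 6.4 bound the first term by $2g^2(1+C\eta)+p^{-3}$.

For the second term, condition on the first column $v$ of $P$, and let $e_1$ be the first coordinate vector. Then $P-vv^t/P_{11}$ is a uniformly distributed projector of rank $n-1$ in the $(p-2)$-dimensional space orthogonal to $e_1$ and $v$. With $s=P_{12}^2/(P_{11}Q_{11})$, this gives
$$E[P_{22}|v]=sQ_{11}+\frac{n-1}{p-2}(1-s),\qquad\text{so that}\qquad|E[z_2|v]|\le s+\frac1{p-2}.$$
The variable $s$ is independent of $P_{11}$, and satisfies $E[s]=1/(p-1)$ and $E[s^2]=3/(p^2-1)$. The second term is therefore bounded in absolute value by
$$C\,E[|z_1|P_{11}Q_{11}]\le C\{g\sqrt{g/p}+g/p\}\le Cg^2/\sqrt\nu.$$
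Altogether, $E\|QZP\|^2\le2g^2(1+C\eta)$.

Combining this with (6.12) and (6.13) gives
$$4(1-C\eta)\le2\sqrt2\,(1+C\eta)\{E[\sigma]\}^{1/2}.$$
Hence $E[\sigma]\ge2-C\eta$. □

### 6.4 Proof of Theorem 4.2

Again take $\Sigma=I_p$. Put $d=(mn-2)/(p-n+3)$ and $T=\operatorname{tr}F$. Formula (4.2) of TK with $c_i=0$, applied in the interchanged model, shows that the risk reduction of $\delta^{JS}$ is
$$E\Big[\frac{2(mn-2)d-(p-n-1)d^2}{T}-4d^2\frac{\operatorname{tr}F^2}{T^3}\Big].$$
Since $0\le\operatorname{tr}F^2\le T^2$, this lies between
$$d(mn-2)E[T^{-1}]\qquad\text{and}\qquad\frac{p-n+7}{p-n+3}\,d(mn-2)E[T^{-1}].$$

Given $X_*$, the ratio $T/\|X_*\|^2$ is a weighted average, with fixed weights, of reciprocals of $\chi^2_{p-n+1}$ variables. Convexity of $x\mapsto1/x$ gives
$$\frac{p-n-1}{\|X_*\|^2}\le E[T^{-1}|X_*]\le\frac{p-n+1}{\|X_*\|^2}.$$
It remains to compare $E[\|X_*\|^{-2}|X]$ for the two inverses.

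For $S^+$, the ratio $\|X_*\|^2/\|X\|^2$ is, given $X$, a weighted average of $\mathrm{Beta}(n/2,(p-n)/2)$ variables. Thus
$$E[\|X_*\|^{-2}|X]\le\frac{p-2}{(n-2)\|X\|^2}.$$

For $S^\flat$, the event $\mathcal G$ is invariant and $JJ^t$ is equivariant under signed permutations. Hence $E[JJ^t1_{\mathcal G}]$ is a scalar matrix. By (6.11), its trace is at most $n+C$. The Schwarz inequality now gives
$$E[\|X_*\|^{-2}|X]\ge\frac{\Pr(\mathcal G)^2}{E[\|XJ\|^21_{\mathcal G}|X]}\ge\frac{(1-p^{-4})^2\,p}{(n+C)\|X\|^2}.$$
Taking expectations over $X$ and combining these bounds proves the theorem. □

### 6.5 Proof of Theorem 5.1

Here the constants may depend on $\varepsilon$. Note that $g\ge\varepsilon/2$.

**Proof of (i).** Replacing $(\Theta,\Sigma)$ by $(\Theta D,D\Sigma D)$ changes neither $\mathrm{Eff}^\flat$ nor the rank of $\Theta$. By Lemma 6.1(ii), it is therefore enough to prove
$$E[\sigma]\le C(1+q),\qquad\text{where }q=q(\Sigma).\tag{6.14}$$
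If $\eta>\eta_0$, then $p$ is bounded by a constant depending on $\varepsilon$, and (6.14) is trivial. Assume $\eta\le\eta_0$.

Let $P$ be the projector onto $\mathcal V=\Sigma^{1/2}\mathcal V_0$, and put $Q=I_p-P$. Let $z$ and $\mathcal G$ refer to the uniformly distributed projector $P_0$. Since $q(\Sigma^{1/2})\le q$, Lemma 6.2 gives
$$\|P-P_0\|\le C\sqrt q.\tag{6.15}$$

Normalize the balancing vector $u$ of $\mathcal V$ to have median zero, and let $\psi$ be its truncation to $[-1,1]$. Then $\psi$ has median zero and $q(W)=\|\psi\|^2$. Apply Lemma 6.3(ii) to $\mathcal V$. Since $h(u)=\gamma\mathbf 1$ and $h(0)$ is the diagonal of $P$, we get
$$\|QD_\psi P\|^2\le e^2\|\psi\|\,(\|z\|+\|P-P_0\|).$$
The entries of $\psi$ are bounded by one, so
$$\|Q_0D_\psi P_0\|\le\|QD_\psi P\|+2\|P-P_0\|.$$
On $\mathcal G$, (6.5) gives $\|\psi\|^2\le C\|Q_0D_\psi P_0\|^2$. These three inequalities and (6.15) yield
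$$\|\psi\|^2\le C\|\psi\|(\|z\|+\sqrt q)+Cq.$$
Consequently $\|\psi\|^2\le C(\|z\|^2+q)$ on $\mathcal G$.

Finally, $\mathcal V_0'=\Sigma^{1/2}W\mathcal V$. The triangle inequality and Lemma 6.2 give
$$\sqrt\sigma\le\rho(\mathcal V_0,\mathcal V)+\rho(\mathcal V,W\mathcal V)+\rho(W\mathcal V,\Sigma^{1/2}W\mathcal V)\le C(\sqrt q+\|\psi\|).$$
Now use $E\|z\|^2\le2g$, together with $\sigma\le n$ on the complement of $\mathcal G$. This proves (6.14). □

**Proof of (ii).** Since $\Delta(D\Sigma D)=\Delta(\Sigma)$, it suffices to show that $1-\mathrm{Eff}^+(0,\Sigma)\ge c\Delta(\Sigma)/n$ for every $\Sigma$.

Multiplying $\Sigma$ by a scalar changes neither side. We may thus assume that the logarithms of its eigenvalues $\lambda_j$ have median zero, and it is enough to prove $E[\sigma]\ge c\,q(\Sigma)$, by Lemma 6.1(i).

For $S^+$, we have $\mathcal V_0'=\Sigma\mathcal V_0$. As $\mathcal V_0$ is uniformly distributed, we may work in an eigenbasis of $\Sigma$. Put $u_j=2\log\lambda_j$, and let $\psi$ be its truncation to $[-1,1]$. Then $\|\psi\|^2\ge q(\Sigma)$. For the subspace $\mathcal V_0$, the matrix $P(u)$ is the projector onto $\mathcal V_0'$. Lemma 6.3(ii) gives
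$$e^{-2}\mathcal L_0(\psi,\psi)\le\|\psi\|\,\|P(u)-P_0\|=\|\psi\|\sqrt{2\sigma}.$$
Here $\psi$ is not random. By (6.3), (6.4) and (6.6),
$$E[\mathcal L_0(\psi,\psi)]=\frac{gp^2}{(p-1)(p+2)}\|\psi-\bar\psi\mathbf 1\|^2\ge\frac g4\|\psi\|^2.$$
Thus $E[\sigma]\ge(E\sqrt\sigma)^2\ge cg^2\|\psi\|^2\ge c\,q(\Sigma)$, as required.

If $m\ge\varepsilon n$, then $\ell\ge\varepsilon n$, and (5.1) follows from (i) and (ii). □
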